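# Limits of Scalar Forgetting in Adaptive Parameter Estimation with Bounded Gain and Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forgetting factor lets an estimator discard outdated data, but under poor excitation it makes the gain diverge. The Newton-based estimator of Chen, Na and Huang prevents this with two scalar time-varying factors, which keep the gain below $\bar\gamma$ and the information matrix below $\bar m$. This paper studies how fast any deterministic causal choice of the two factors can forget. The regressor is assumed to be *balanced*: every window of length $T$ has an unknown reweighting whose Gramian lies between $\alpha I$ and $\mu\alpha I$. For $n\ge8$ parameters, a positive forgetting rate can be guaranteed if and only if $\bar m\bar\gamma>\mu$. If $\bar m\bar\gamma=(1+\epsilon)\mu$ with $0<\epsilon\le1/3$, no choice guarantees more than a constant times $\epsilon^2/(T\ln^2n)$. Two explicit designs match this bound up to constants: one for fixed $n$, uniformly in $\epsilon$ and $\mu$, and one for fixed $\mu$, uniformly in $\epsilon$ and $n$. The original factors have guaranteed rate zero for every tuning. They also allow unbounded drift under finite excitation and a bounded disturbance, which the second design excludes.

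**Index Terms:** Adaptive parameter estimation, forgetting factor, excitation condition, fundamental limitation.

## I. Introduction

Adaptive estimators commonly collect past measurements in an exponentially weighted information matrix [2], [3]. The weighting keeps the estimator alert, because data that were corrupted, or recorded before a parameter change, gradually lose their influence. With a constant forgetting factor, however, the information matrix becomes nearly singular when the excitation fades, and the least-squares gain diverges.

Several remedies are available. Bounded-gain forgetting [3] stops discounting when the gain reaches a prescribed level. Combined with regressor mixing, it gives exponential convergence under finite excitation (FE) [4]. Directional and other modified forgetting rules [5], [6] change the structure of the information update instead.

More recently, attention has turned to bounding the information matrix on both sides. Chen, Na and Huang [1] proposed a Newton-based estimator (NBE) with a scalar forgetting factor that limits the gain and a scalar data weight that limits the information matrix. Ogri et al. [7] showed that a scalar forgetting factor which protects the smallest eigenvalue can let the largest one diverge. They noted that capping the largest may destroy the smallest, and therefore adopted directional forgetting. Neither work determines how much alertness two scalar factors can retain under both bounds, and we know of no earlier result that does.

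This paper gives the following answers.

1. The relevant condition on the regressor is *balanced excitation* (Definition 2), described by a window $T$ and a condition number $\mu$. For $n\ge8$, forgetting at a positive rate can be guaranteed exactly when $\bar m\bar\gamma>\mu$.
2. For $n\ge8$ and a relative margin $\epsilon\le1/3$ above this threshold, every deterministic causal law has guaranteed rate $O(\epsilon^2/(T\ln^2n))$, even for smooth single-output regressors. With a preview of one window, a rate of order $\epsilon/T$ is possible in every dimension.
3. The bound is attained up to constants when either $n$ or $\mu$ is fixed. Both designs keep the disturbance-free exponential convergence under FE obtained in [1].
4. For $n\ge2$, the factors of [1] can stop forgetting on a periodic regressor with $\mu=1$, whatever the tuning. The robustness statement [1, Theorem 5] also fails under FE.

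Several tools come from other fields. Two-sided spectral barriers appear in [8], and exponential matrix potentials in [9]. Acceptance rules with monotone prices come from online primal-dual algorithms [10], and their matrix form from [11], which treats a single horizon with a scalar budget. The cycles of our second design follow Blackwell's approachability argument [12]. The lower bound uses the logarithmic growth of the truncated Hilbert matrix [13], which also underlies the sharp matrix martingale estimates of [14], [15].

Section II formulates the problem and examines the existing factors. Section III gives the two designs, and Section IV proves the limitation and the main theorem. Section V treats disturbances, Section VI gives an example, and Section VII concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_p$ is the Schatten norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Matrix inequalities are in the semidefinite order, and $\operatorname{sat}(x)=\min\{1,\max\{0,x\}\}$. We use Hölder's inequality for Schatten norms, Weyl's inequality for singular values, and the Löwner–Heinz inequality: $0\le A\le B$ implies $A^\theta\le B^\theta$ for $0\le\theta\le1$ [16].

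## II. Problem Formulation and Preliminaries

### A. Problem formulation

As in [1], applying the filter $1/(\kappa s+1)$ to the system $\dot x=\varphi(x,u)+\Phi(x,u)\Theta+\Delta$ gives the regression

$$\mathcal Y=\Phi_f\Theta+\Delta_f,\qquad t\ge0. \tag{1}$$

Here $\Theta\in\mathbb R^n$ is unknown, $\Phi_f(t)\in\mathbb R^{q\times n}$ is bounded and continuous, and $\Delta_f$ is bounded and measurable. Put $Q=\Phi_f^\top\Phi_f$. The regressor satisfies FE if $\int_0^{t_F}Q>0$ for some $t_F$. The NBE is

$$\begin{aligned}
\dot{\mathcal M}&=-l\mathcal M+\ell Q,&\dot{\mathcal N}&=-l\mathcal N+\ell\Phi_f^\top\mathcal Y,\\
\dot\Gamma&=l\Gamma-\ell\Gamma Q\Gamma,&\dot{\hat\Theta}&=\Gamma(\mathcal N-\mathcal M\hat\Theta),
\end{aligned}\tag{2}$$

with $\mathcal M(0)=0$, $\mathcal N(0)=0$ and $\Gamma(0)=k_0I$.

Let $z(t)=\exp(-\int_0^tl)$ and $\tilde\Theta=\Theta-\hat\Theta$. Then

$$\Gamma^{-1}=\mathcal M+\frac z{k_0}I,\qquad
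\dot{\tilde\Theta}=-\Gamma\mathcal M\tilde\Theta-\Gamma\Lambda,\qquad
\Lambda(t)=z(t)\int_0^t\frac\ell z\,\Phi_f^\top\Delta_f. \tag{3}$$

In particular, $\Gamma\mathcal M=I-z\Gamma/k_0$ is symmetric and lies between $0$ and $I$.

**Definition 1.** A *law* consists of $k_0>0$ and a deterministic rule that assigns measurable, locally bounded factors $l,\ell\ge0$ to the data $(\Phi_f,\mathcal Y)$. It must be causal: the factors on $[0,t]$ depend only on the data on $[0,t]$. The law is *admissible* if, for all data and all times,

$$\|\Gamma\|\le\bar\gamma,\qquad\|\mathcal M\|\le\bar m. \tag{4}$$

We write $K=\bar m\bar\gamma$.

**Definition 2.** Let $\alpha,T>0$ and $\mu\ge1$. The regressor satisfies *balanced excitation* (BE), written $\Phi_f\in\mathcal B(\alpha,\mu,T)$, if for every $t\ge0$ there is a measurable $w:[t,t+T]\to[0,1]$ such that

$$\alpha I\le\int_t^{t+T}wQ\le\mu\alpha I. \tag{5}$$

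**Remark 1.** BE implies persistent excitation (PE). Conversely, taking $w=1$ shows that every bounded PE regressor satisfies BE for some $\mu$, although other weights may give a much smaller $\mu$. The case $\mu=1$ is a continuous version of a scalable frame [17]. A law may use $\alpha,\mu,T$, but it is not given $w$.

The quantity to be determined is the best guaranteed forgetting rate

$$\rho^*=\sup_{\text{admissible laws}}\ \ \inf_{\Phi_f\in\mathcal B(\alpha,\mu,T),\ \Theta,\ \Delta_f}\ \ \liminf_{t\to\infty}\frac1t\int_0^tl .$$

This rate governs the recovery from a transient disturbance, including one caused by a parameter jump in (1).

**Lemma 1.** Let (4) hold, and let $\Delta_f=0$ after time $t_1$. Then, for $t\ge t_1$,

$$\max_{[t,t+1]}\|\tilde\Theta\|\ge\frac{\|\Lambda(t_1)\|}{3z(t_1)(\bar m+k_0^{-1})}\,z(t+1).$$

Conversely, if $z=O(e^{-\rho t})$ with $\rho>0$, then $\tilde\Theta=O(e^{-\rho't})$ for every $\rho'<\min\{\rho,1\}$.

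*Proof.* After $t_1$ we have $\Lambda=z\Lambda(t_1)/z(t_1)$. Integrating (3) over $[t,t+1]$ gives $\|\int\Gamma\Lambda\|\le3\max\|\tilde\Theta\|$. Since $\int z\Gamma\ge z(t+1)I/(\bar m+k_0^{-1})$, the first claim follows. The second follows from (3), because $\Gamma\mathcal M\to I$ and $\|\Gamma\Lambda\|=O(z)$. ∎

BE is also necessary for uniform forgetting, even without causality.

**Lemma 2.** Suppose that some factors satisfy (4), $\ell\le\bar\ell$, and $\int_s^tl\ge\rho(t-s)-c$ for all $s\le t$, where $\rho>0$. Then, for each $\mu>K$, there are $\alpha,T$ with $\Phi_f\in\mathcal B(\alpha,\mu,T)$.

*Proof.* With $\zeta=z(t+T)/z(t)\le e^{c-\rho T}$,

$$z(t+T)\int_t^{t+T}\frac\ell zQ=\mathcal M(t+T)-\zeta\mathcal M(t)=\Gamma^{-1}(t+T)-\zeta\Gamma^{-1}(t).$$

This matrix lies between $[\bar\gamma^{-1}-\zeta(\bar m+k_0^{-1})]I$ and $\bar mI$. For large $T$ the lower bound exceeds $\bar mI/\mu$. Take $w(s)=z(t+T)\ell(s)/(z(s)\bar\ell)$ and $\alpha=\bar m/(\mu\bar\ell)$. ∎

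### B. Preliminary results and motivations

Table I compares the rates established below.

**Table I.** Guaranteed forgetting rates for $n\ge8$, $K=(1+\epsilon)\mu$ and $0<\epsilon\le1/3$. The constants $c_1,c_2$ are absolute.

| Factors | Guaranteed rate under BE |
|---|---|
| Factors of [1] | $0$ |
| Barrier law | at least $3\epsilon^2/(400nT)$ |
| Cyclic law | at least $c_1\epsilon^2/(\mu^2T\ln^2n)$ |
| Any admissible law | at most $c_2\epsilon^2/(T\ln^2n)$ |
| Noncausal, with preview $T$ | at least $\ln(1+\epsilon)/(2T)$ |

*1) The existing factors.* The choice in [1] is

$$l=l_0\Big(1-\frac{\|\Gamma\|}{\bar\gamma}\Big),\qquad\ell=\ell_0\Big(1-\frac{\|\mathcal M\|}{\bar m}\Big),\qquad k_0<\bar\gamma. \tag{6}$$

By [1, Lemma 3], both factors remain nonnegative, so this law is admissible.

Our examples are built from pulses. A *pulse along $\phi\in\mathbb R^n$ with energy $E$* is a signal $\Phi_f=b(t)\phi^\top$ on a time slot, where $b$ is smooth, is supported inside the slot, and has $\int b^2=E$. If $q>1$, the other rows are zero.

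**Theorem 1.** Let $n\ge2$ and $\alpha,T>0$. For every tuning of (6), there is a smooth periodic $\Phi_f\in\mathcal B(\alpha,1,T)$ such that $z(t)\ge e^{-1/2}(k_0/\bar\gamma)^2$ for all $t$.

*Proof.* Choose an integer $J$ such that $E_2=\alpha/J\le1/(4\bar\gamma\ell_0)$, and put $E_1=\max\{1,4K\}E_2$. Each period has length $T/J$. It contains a pulse along $e_1$ with energy $E_1$, followed by pulses along $e_2,\dots,e_n$ with energy $E_2$. Weight $E_2/E_1$ on the first pulse and $1$ on the others gives (5) with $\mu=1$.

Let $t$ be a multiple of the period and $\mathcal L=\int_0^tl$. Integrating the derivative of $\ln(\Gamma^{-1})_{jj}$ and using $(\Gamma^{-1})_{jj}\ge1/\bar\gamma$ gives, for each $j$,

$$\int_0^tl\le\ln\frac{\bar\gamma}{k_0}+\bar\gamma\int_0^t\ell Q_{jj}. \tag{7}$$

Integrating the equation of $\mathcal M_{11}$ gives $\int_0^t\ell Q_{11}\le\bar m(1+\mathcal L)$.

For $s\le s'$ we have $\|\mathcal M(s')\|\ge\|\mathcal M(s)\|-\bar m\int_s^{s'}l$, and hence $\ell(s')\le\ell(s)+\ell_0\int_s^{s'}l$. Average $s$ over the first pulse and $s'$ over the second, and sum over the periods:

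$$\frac1{E_2}\int_0^t\ell Q_{22}\le\frac1{E_1}\int_0^t\ell Q_{11}+\ell_0\mathcal L.$$

With (7), this yields $\mathcal L\le\ln(\bar\gamma/k_0)+\frac14(1+\mathcal L)+\frac14\mathcal L$. Thus $\mathcal L\le2\ln(\bar\gamma/k_0)+\frac12$. ∎

*2) Factors with preview.* Suppose that $K>\mu$ and that the weights (5) on $[kT,(k+1)T]$ are known at time $kT$. Let $\lambda=\sqrt{K/\mu}$, $k_0=\bar\gamma/\lambda$ and $l=(\ln\lambda)/T$. On the $k$th window choose

$$\ell=\frac{z\,w\,(\lambda^{k+1}-\lambda^k)}{\alpha k_0}.$$

Then $\lambda^kI\le k_0\Gamma^{-1}/z\le\mu\lambda^{k+1}I$ on that window, which implies (4). This gives the last row of Table I.

## III. Parameter Estimation under Balanced Excitation

Throughout this section, $0<\epsilon\le1$ and $K\ge(1+\epsilon)\mu$. Both designs choose $l$ and a main weight $\ell_1$, and then set

$$\dot R=-lR+\ell_1Q,\quad R(0)=k_0^{-1}I,\qquad\ell=\ell_1+\frac{ze^{-t}}{k_0(1+\|Q\|)}. \tag{8}$$

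The last term preserves convergence under FE when $\ell_1$ rejects informative data.

**Lemma 3.** If $\bar\gamma^{-1}I\le R\le\bar mI$ at all times, then (4) holds. If, in addition, $\Phi_f$ satisfies FE, then $\Gamma\mathcal M\ge\beta_FI$ for all $t\ge t_F$ and some $\beta_F>0$. In that case $\tilde\Theta\to0$ exponentially when $\Delta_f=0$.

*Proof.* The matrix

$$E=\Gamma^{-1}-R=\frac z{k_0}\int_0^t\frac{e^{-s}Q}{1+\|Q\|}\,ds$$

lies between $0$ and $zI/k_0$. Hence $\Gamma^{-1}\ge R$ and $\mathcal M=R+E-zI/k_0\le R$, which proves (4).

Since $R\ge zI/k_0$, we also have $\mathcal M\ge E$. Under FE, $E\ge\chi zI/k_0$ for $t\ge t_F$ and some $\chi>0$. By (3), $\Gamma\mathcal M\ge\chi I/(1+\chi)$. ∎

### A. The barrier law

Take $k_0\in(1/\bar m,\bar\gamma)$ and $\delta=\epsilon/10$, and define

$$U_-=(R-\bar\gamma^{-1}I)^{-1},\qquad U_+=(\bar mI-R)^{-1},\qquad\Sigma_\pm=\langle R,U_\pm\rangle.$$

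The barrier law is

$$l=\frac{\delta}{T(\Sigma_-+\Sigma_+)},\qquad
\ell_1=\frac1{\alpha\bar\gamma}\operatorname{sat}\frac{\langle U_--U_+,Q\rangle}{\delta\langle U_+,Q\rangle}, \tag{9}$$

with $\ell_1=0$ when $Q=0$. Unlike (6), this weight depends on the direction of the current regressor.

**Lemma 4.** The barrier law is admissible. Under BE, it satisfies

$$\liminf_{t\to\infty}\frac1t\int_0^tl\ge\frac{3\epsilon^2}{400nT}.$$

*Proof.* Between the barriers, the equation of $R$ is measurable in $t$ and locally Lipschitz in $R$. Put $F=\ln\det U_-+\ln\det U_+$ and $\varpi=\ell_1\langle U_--U_+,Q\rangle\ge0$. The function $F$ is bounded below and diverges at the barriers. Moreover,

$$\dot F=l(\Sigma_--\Sigma_+)-\varpi\le\delta/T-\varpi. \tag{10}$$

Thus $R$ never reaches a barrier, and Lemma 3 gives admissibility.

Since $R\le\Sigma_\pm U_\pm^{-1}$, we have

$$\frac d{dt}U_-^{-1}\ge-\frac\delta TU_-^{-1},\qquad\frac d{dt}U_+^{-1}\le\frac\delta TU_+^{-1}.$$

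For $t\ge T$ and $s\in[t-T,t]$, it follows that $U_-(t)\le e^\delta U_-(s)$ and $U_+(s)\le e^\delta U_+(t)$. Also, by (9),

$$\langle U_-,Q\rangle\le(1+\delta)\langle U_+,Q\rangle+\alpha\bar\gamma\varpi.$$

Multiply this by the weight $w$ of the window $[t-T,t]$ and integrate. With $\Pi(t)=\int_{t-T}^t\varpi$, we obtain

$$\bar\gamma^{-1}\operatorname{tr}U_-(t)\le\frac{e^{3\delta}}{1+\epsilon}\,\bar m\operatorname{tr}U_+(t)+e^\delta\Pi(t).$$

Now $\bar\gamma^{-1}\operatorname{tr}U_-=\Sigma_--n$ and $\bar m\operatorname{tr}U_+=\Sigma_++n$. In addition, $e^{3\delta}/(1+\epsilon)\le\vartheta:=1-3\delta$. Hence $\Sigma_--\vartheta\Sigma_+\le(1+\vartheta)n+e^\delta\Pi$, and

$$\Sigma_--\Sigma_+=\frac{2(\Sigma_--\vartheta\Sigma_+)-(1-\vartheta)(\Sigma_-+\Sigma_+)}{1+\vartheta}\le2n+2\Pi-\frac{3\delta}2(\Sigma_-+\Sigma_+).$$

Since $l\le\delta/T$, we have $\int_T^t2l\Pi\le2\delta\int_0^t\varpi\le\int_0^t\varpi$. Integrating (10) therefore gives

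$$F(t)-F(0)\le\delta+2n\int_0^tl-\frac{3\delta^2}{2T}(t-T).$$

As $F$ is bounded below, the claim follows. ∎

### B. The cyclic law

The second design reduces the dependence on the dimension. Set

$$L=1+\ln n,\quad p=\frac{18L}\epsilon,\quad\tau=\frac{10^{-8}}{\mu^2p^2},\quad\nu=\frac{4\mu\alpha}T,\quad k_0=\Big(1-\frac\epsilon3\Big)\bar\gamma.$$

Let $Z=k_0R$, so that $Z(0)=I$, and define the convex potential

$$W(Z)=\operatorname{tr}e^{p(Z/\mu-I)}+\operatorname{tr}e^{p(I-Z)}.$$

Cycle $k$ starts from $Z=Z_k$ and has two phases.

*Forgetting phase.* For a time $T$, use $l=\ln(1+\tau)/T$ and $\ell_1=0$. This leads to $Z'=Z_k/(1+\tau)$. With $W'=W(Z')$, compute

$$P_+=\frac{e^{p(Z'/\mu-I)}}{W'},\quad P_-=\frac{e^{p(I-Z')}}{W'},\quad B=P_--\frac{P_+}\mu,\quad v=\operatorname{tr}(P_--P_+).$$

If $v\le0$, the cycle ends here, and we put $X=0$.

*Acquisition phase.* If $v>0$, start from $X=0$ and $Y=Y_0:=P_++P_-+I/n$. Use $l=0$ and $\ell_1=\tau\xi/k_0$, where

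$$\xi=\frac2\alpha\operatorname{sat}\Big(\frac{32\mu\langle B,Q\rangle}{v(\langle Y,Q\rangle+\nu)}-1\Big),\qquad
\dot X=\xi Q,\qquad\dot Y=\frac{Y^{1/2}\dot XY^{1/2}}{16\mu}. \tag{11}$$

During this phase $Z=Z'+\tau X$. The phase and the cycle end when $\langle B,X\rangle=v$.

The fixed matrix $B$ measures how useful a sample is. The increasing matrix $Y$ penalizes directions that have already been collected in the cycle.

**Lemma 5.** Throughout an acquisition phase, $\operatorname{tr}(Y-Y_0)\le2$ and $\int\xi\le8T/\alpha$. Under BE, the phase lasts at most $T$.

*Proof.* Whenever $\xi>0$, we have $\langle B,Q\rangle\ge v(\langle Y,Q\rangle+\nu)/(32\mu)$. Multiplying by $\xi$ and integrating gives

$$v\ge\langle B,X\rangle\ge\frac v{32\mu}\Big(16\mu\operatorname{tr}(Y-Y_0)+\nu\int\xi\Big).$$

This proves both bounds. Since $\operatorname{tr}Y_0=2$, it also gives $\operatorname{tr}Y\le4$.

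Suppose the phase has not ended after a time $T$. Take $w$ from (5) on that window and put $G=\alpha^{-1}\int wQ$. Since $I\le G\le\mu I$, we have $\langle B,G\rangle\ge v$. Considering the cases $\xi=2/\alpha$ and $\xi<2/\alpha$ separately gives

$$\frac w\alpha\langle B,Q\rangle\le\frac\xi2\langle B,Q\rangle+\frac v{16\mu}\,\frac w\alpha\big(\langle Y,Q\rangle+\nu\big).$$

The matrix $Y$ is nondecreasing. With $X$ and $Y$ evaluated at the end of the window, integration yields

$$v\le\tfrac12\langle B,X\rangle+\frac v{16\mu}\Big(\langle Y,G\rangle+\frac{\nu T}\alpha\Big)<\frac v2+\frac v{16\mu}(4\mu+4\mu)=v,$$

a contradiction. ∎

The next lemma is the key estimate. It bounds the norm of the increment only by $O(L^2)$, but bounds its nonlinear effect on the potential by $O(L)$.

**Lemma 6.** Let $X(\cdot)$ and $Y(\cdot)$ be absolutely continuous symmetric matrices on $[t_1,t_2]$ with

$$X(t_1)=0,\quad\dot X\ge0,\quad\dot Y=Y^{1/2}\dot XY^{1/2},\quad Y(t_1)=Y_0\ge I/n,\quad\operatorname{tr}(Y(t_2)-Y_0)\le2.$$

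Write $X=X(t_2)$. Then $\|X\|\le66L^2$. Moreover, if $0<P\le Y_0$, $\operatorname{tr}P\le1$ and $|\eta|\le1/(528L)$, then

$$\operatorname{tr}e^{\ln P+\eta X}\le\operatorname{tr}P+\eta\langle P,X\rangle+7\cdot10^4L\eta^2. \tag{12}$$

*Proof.* 1) We first show that

$$\omega(\theta):=\|X^{1/2}Y_0^\theta X^{1/2}\|_{1/\theta}\le24/\theta^2,\qquad0<\theta\le1. \tag{13}$$

Define operators from $L^2([t_1,t_2];\mathbb R^n)$ to $\mathbb R^n$ by

$$Vf=\int Y^{-1/2}\dot Y^{1/2}f\,dt,\qquad V_sf=\int(Y+sI)^{-1}\dot Y^{1/2}f\,dt.$$

Then $VV^*=X$ and $V=\frac1\pi\int_0^\infty s^{-1/2}V_s\,ds$. Also,

$$V_sV_s^*=(Y_0+sI)^{-1}-(Y(t_2)+sI)^{-1}\le(Y_0+sI)^{-1}.$$

Let $\theta\le1/2$. For $\lambda>0$, split the $s$-integral at $\lambda$, and write $V=V^-+V^+$ for its lower and upper parts. Since $y^\theta/(y+s)\le s^{\theta-1}$,

$$\|Y_0^{\theta/2}V^-\|\le\frac1\pi\int_0^\lambda s^{\theta/2-1}ds\le\frac{\lambda^{\theta/2}}\theta.$$

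The operator $V^+$ is obtained from $V$ by replacing $Y^{-1/2}$ with $h_\lambda(Y)$, where

$$h_\lambda(y)=\frac1\pi\int_\lambda^\infty\frac{ds}{\sqrt s\,(y+s)},\qquad h_\lambda(y)^2\le\min\{y^{-1},\lambda^{-1}\}.$$

Because $Y_0^\theta\le Y(t)^\theta$,

$$\|Y_0^{\theta/2}V^+\|_2^2\le\int\operatorname{tr}\big(Y^\theta h_\lambda(Y)^2\dot Y\big)\,dt.$$

Let $a_i$ be the singular values of $Y_0^{\theta/2}V$. By Weyl's inequality, at most $\theta^2\lambda^{-\theta}\|Y_0^{\theta/2}V^+\|_2^2$ of them exceed $2\lambda^{\theta/2}/\theta$. Integrate this count over $\lambda$, using

$$\int_0^\infty(y/\lambda)^\theta\min\{y^{-1},\lambda^{-1}\}\,d\lambda=\frac1{\theta(1-\theta)}.$$

The result is

$$\sum_i(\theta a_i/2)^{2/\theta}\le\frac\theta{1-\theta}\operatorname{tr}(Y(t_2)-Y_0)\le2.$$

Hence $\omega(\theta)=(\sum_ia_i^{2/\theta})^\theta\le6/\theta^2$ for $\theta\le1/2$.

Next, $\omega(1)=\langle Y_0,X\rangle\le\int\langle Y,\dot X\rangle\le2$. Hölder's inequality gives $\omega(\frac{\theta+\theta'}2)^2\le\omega(\theta)\omega(\theta')$, so the continuous function $\omega$ is convex. Thus $\omega\le24$ on $[1/2,1]$, and (13) follows.

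2) Since $Y_0^{1/L}\ge I/e$, inequality (13) gives $\|X\|\le24eL^2\le66L^2$. Put $g(\theta)=\min\{\theta^{-2},L^2\}$. Then

$$\|X^{1/2}P^\theta X^{1/2}\|_{1/\theta}\le66\,g(\theta). \tag{14}$$

For $\theta\ge1/L$, this follows from (13) and $P^\theta\le Y_0^\theta$. For smaller $\theta$, the left side is at most $\|X\|(\operatorname{tr}P)^\theta$.

3) The Dyson expansion is

$$\operatorname{tr}e^{\ln P+\eta X}=\operatorname{tr}P+\eta\langle P,X\rangle+\sum_{j\ge2}\frac{\eta^j}j\int\operatorname{tr}\big(XP^{\theta_1}\cdots XP^{\theta_j}\big)\,d\theta_1\cdots d\theta_{j-1},$$

where the integral is over $\theta_i\ge0$ with $\sum_i\theta_i=1$. By Hölder's inequality and (14), the integrand has modulus at most $66^j\prod_ig(\theta_i)$.

At least one $\theta_i$ is at least $1/j$, and there $g(\theta_i)\le j^2$. Since $\int_0^1g\le2L$, the integral of $\prod_ig(\theta_i)$ is at most $j^3(2L)^{j-1}$. With $x=132L|\eta|\le1/4$, the series is therefore bounded by

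$$\frac1{2L}\sum_{j\ge2}j^2x^j\le\frac{4x^2}L\le7\cdot10^4L\eta^2.\qquad∎$$

**Lemma 7.** The cyclic law is admissible. Under BE, for all $s\le t$,

$$\int_s^tl\ge\frac\tau{4T}(t-s)-2\tau.$$

*Proof.* We show by induction that $W(Z_k)\le4ne^L$. Initially $W(I)\le2n$.

At the end of a cycle, $\langle B,X\rangle=\max\{v,0\}$. By Lemma 5, Lemma 6 applies to $X/(16\mu)$. Use it with $(P,\eta)=(P_+,16p\tau)$ and $(P_-,-16\mu p\tau)$. The two remainders sum to at most $512\cdot7\cdot10^4\mu^2p^2\tau^2L\le\tau L$. Hence

$$W(Z_{k+1})\le W'\big(1-p\tau\max\{v,0\}+\tau L\big). \tag{15}$$

If $W'\le2ne^L$, the induction step follows, since $\tau L\le1$.

Otherwise, use $\nabla W(Z')=-pW'B$ and $Z_k-Z'=\tau Z'$. Convexity gives $W'\le W(Z_k)+p\tau W'\langle B,Z'\rangle$. The $2n$ eigenvalues of $P_+$ and $P_-$ form a probability vector, whose entropy is at most $\ln2n$. Therefore

$$p\langle B,Z'\rangle=pv-\ln W'-\operatorname{tr}(P_+\ln P_++P_-\ln P_-)\le pv-\ln\frac{W'}{2n}.$$

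Combining these inequalities with (15) gives

$$W(Z_{k+1})\le W(Z_k)+\tau W'\Big(L-\ln\frac{W'}{2n}\Big)\le W(Z_k),$$

which completes the induction.

Since $4ne^L\le e^{3L}$ and $3L/p=\epsilon/6$, we obtain $(1-\epsilon/6)I\le Z_k\le\mu(1+\epsilon/6)I$. During cycle $k$, whether or not it ends, $Z_k/(1+\tau)\le Z\le Z_k+\tau X$. Here $\tau\le\epsilon/6$, and $\tau\|X\|\le1056\mu L^2\tau\le\epsilon/6$ by Lemma 6. Thus

$$(1-\epsilon/3)I\le Z\le\mu(1+\epsilon/3)I.$$

As $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$, it follows that $\bar\gamma^{-1}I\le R\le\bar mI$. Each cycle lasts at least $T$, so the law is defined for all times. Lemma 3 now gives admissibility.

Under BE, each cycle lasts at most $2T$. The interval $[s,t]$ then contains at least $(t-s)/(2T)-2$ complete cycles. Each contributes $\ln(1+\tau)\in[\tau/2,\tau]$ to $\int l$. ∎

## IV. Convergence Rate Analysis

We now limit the rate of every admissible law. For $n\ge8$, put

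$$m=\lfloor n/2\rfloor,\qquad\beta_n=\max\Big\{\frac1{\sqrt{10}},\ \frac{\ln m}{\sqrt2\,\pi}-1\Big\}.$$

Then $\beta_n\ge(\ln n)/22$. The first term shows this for $\ln n\le6.9$. For larger $n$, it follows from the second term and $m\ge4n/9$.

**Lemma 8.** There are integers $1\le N\le D\le m-2$ and vectors $h_i\in\mathbb R^D$, $D-N<i\le D$, such that

$$\sum_ih_i=0,\qquad\frac1N\sum_ih_ih_i^\top\le I,\qquad\frac1{\sqrt D}\sum_{j\le i}h_i(j)\ge\beta_n\ \text{ for every }i. \tag{16}$$

*Proof.* The value $1/\sqrt{10}$ is obtained with $D=N=2$ and $h_1=-h_2=(1,-2)^\top/\sqrt5$.

For the other value, take $N=\lfloor(m-2)/2\rfloor$, $D=2N$ and

$$\hat h_i(j)=\frac{\sqrt N}{\pi(i-j+\frac12)}.$$

Up to a constant phase, the numbers $1/(\pi(k+\frac12))$, $k\in\mathbb Z$, are the Fourier coefficients of the unimodular function $e^{-\mathrm ix/2}$ on $(0,2\pi)$. Their Toeplitz matrix is therefore unitary, and $N^{-1}\sum_i\hat h_i\hat h_i^\top\le I$. In particular, the mean $\bar h$ of the $\hat h_i$ has norm at most one. Moreover,

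$$\frac1{\sqrt D}\sum_{j\le i}\hat h_i(j)=\frac1{\sqrt2\,\pi}\sum_{k=0}^{i-1}\frac1{k+\frac12}\ge\frac{\ln(2N+3)}{\sqrt2\,\pi}\ge\frac{\ln m}{\sqrt2\,\pi}.$$

Set $h_i=\hat h_i-\bar h$. Centering decreases the second-moment matrix and changes the last sum by at most one. ∎

**Theorem 2.** Let $n\ge8$ and $r=K/\mu\ge1$, with $(r-1)/\sqrt r<\beta_n$. Fix $\alpha$, $T$, $\Theta$ and $\Delta_f$. For every admissible law, there is a smooth $\Phi_f\in\mathcal B(\alpha,\mu,T)$, with one nonzero row and a bounded derivative, such that

$$\limsup_{t\to\infty}\frac1t\int_0^tl\le\frac{3(r-1)^2}{r\beta_n^2T}. \tag{17}$$

*Proof.* 1) *Reduction to dimension $m$.* Divide time into blocks of length $T/2$, and each block into equal slots. A vector $\psi\in\mathbb R^m$ is *played* by applying two pulses of energy $\alpha$, along $(\sqrt\mu\,\psi,\psi)$ and $(\sqrt\mu\,\psi,-\psi)$. If $n$ is odd, these vectors are padded with a zero, and each block ends with a pulse of energy $\alpha$ along $e_n$.

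The first two diagonal $m\times m$ blocks of $\mathcal M/z=\int_0^t\ell Q/z$ are then $\mu H$ and $H$, for one matrix $H$. Playing $\psi$ adds $x\psi\psi^\top$ to $H$. The coefficient $x\ge0$ depends only on the data up to the end of the two pulses. By (3) and (4),

$$\Big(\frac1{\bar\gamma z}-\frac1{k_0}\Big)I\le H\le\frac{\bar m}{\mu z}I. \tag{18}$$

2) *Construction of a block.* At the start of block $k$, write $He_1=s_ke_1+d_k$ with $d_k\perp e_1$. Choose orthonormal vectors $f_1,\dots,f_D$ orthogonal to $e_1$ and $d_k$. For $\sigma\in\{\pm1\}^D$, put

$$y_i^\sigma=\sum_j\sigma_jh_i(j)f_j,\qquad u^\sigma=\frac1{\sqrt D}\sum_j\sigma_jf_j.$$

The block associated with $\sigma$ has stages $i=D-N+1,\dots,D$. Stage $i$ plays all vectors $e_1+y_i^{\sigma'}$ for which $\sigma'_j=\sigma_j$ when $j\le i$. They are ordered lexicographically by the remaining signs. Thus the data up to the end of stage $i$ depend only on $\sigma_1,\dots,\sigma_i$.

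After the last stage, play $m-1$ vectors orthogonal to $e_1$ whose outer products sum to

$$I-e_1e_1^\top-\frac1N\sum_iy_i^\sigma(y_i^\sigma)^\top.$$

By (16), this matrix lies between $0$ and $I$, and it annihilates $e_1$. Such vectors therefore exist and have norm at most one.

To verify BE, give weight $1/(2N)$ to the two pulses of $e_1+y_i^\sigma$ in each stage $i$. Give weight $1/2$ to the pulses of the last $m-1$ vectors, weight $1$ to the pulse along $e_n$ if present, and weight $0$ elsewhere. Since $\sum_iy_i^\sigma=0$, the weighted Gramian is $\alpha\operatorname{diag}(\mu I_m,I_{n-m})$. Every window of length $T$ contains a complete block, so (5) holds for all choices of signs. The number of slots is fixed, so a single pulse shape gives a smooth regressor with a bounded derivative.

3) *Choice of the signs.* Only the stage vectors change $He_1$. Summing over them,

$$s_{k+1}-s_k=\sum x,\qquad d_{k+1}-d_k=\sum x\,y_i^{\sigma'}.$$

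Let $\sigma$ be uniformly distributed. Fix a position in stage $i$, which fixes the tail $(\sigma'_j)_{j>i}$. By causality, its coefficient $x$ depends only on $\sigma_1,\dots,\sigma_i$. On the other hand,

$$\langle y_i^{\sigma'},u^\sigma\rangle=\frac1{\sqrt D}\Big(\sum_{j\le i}h_i(j)+\sum_{j>i}\sigma_j\sigma'_jh_i(j)\Big).$$

Given $\sigma_1,\dots,\sigma_i$, the second sum has mean zero. By (16), the mean of

$$\langle d_{k+1}-d_k,u^\sigma\rangle-\beta_n(s_{k+1}-s_k)$$

is therefore nonnegative. Use in block $k$ a sign vector for which this quantity is nonnegative. Since $\|u^\sigma\|=1$ and $d_{k+1}-d_k\perp d_k$,

$$\|d_{k+1}\|^2\ge\|d_k\|^2+\beta_n^2(s_{k+1}-s_k)^2. \tag{19}$$

This defines the regressor inductively.

4) *The rate.* If $z$ does not tend to zero, (17) is immediate. Otherwise, take $r'>r$ with $(r'-1)/\sqrt{r'}<\beta_n$. By (18), for large times the extreme eigenvalues $\lambda_\pm$ of $H$ are positive and satisfy $\lambda_+/\lambda_-\le r'$. From $(\lambda_+I-H)(H-\lambda_-I)\ge0$, we get

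$$\|d_k\|^2\le(\lambda_+-s_k)(s_k-\lambda_-)\le\frac{(\lambda_+-\lambda_-)^2}{4\lambda_+\lambda_-}s_k^2\le\frac{(r'-1)^2}{4r'}s_k^2.$$

Let $J=\lfloor\beta_n^2r'/(r'-1)^2\rfloor\ge1$. For large $k$, (19) and the Cauchy–Schwarz inequality give

$$(s_{k+J}-s_k)^2\le J\beta_n^{-2}\|d_{k+J}\|^2\le s_{k+J}^2/4.$$

Hence $s_{k+J}\le2s_k$. By (18), $1/z(kT/2)\le\bar\gamma(s_k+k_0^{-1})$. Since $z$ is monotone,

$$\limsup_{t\to\infty}\frac1t\int_0^tl\le\frac{2\ln2}{JT}\le\frac{4\ln2\,(r'-1)^2}{r'\beta_n^2T}.$$

Letting $r'\downarrow r$ proves (17). ∎

The main result follows.

**Theorem 3.** Let $n\ge8$, $q\ge1$, $\mu\ge1$ and $\alpha,T>0$. There are absolute constants $c_1,c_2>0$ such that:

1. $\rho^*>0$ if and only if $\bar m\bar\gamma>\mu$;
2. if $\bar m\bar\gamma=(1+\epsilon)\mu$ with $0<\epsilon\le1/3$, then

$$c_1\max\Big\{\frac1n,\ \frac1{\mu^2\ln^2n}\Big\}\frac{\epsilon^2}T\ \le\ \rho^*\ \le\ \frac{c_2}{\ln^2n}\,\frac{\epsilon^2}T.$$

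The laws that give the lower bound also ensure exponential convergence under FE when $\Delta_f=0$.

*Proof.* 1) For $K>\mu$, apply Lemma 4. For $K=\mu$, apply Theorem 2 with $r=1$. The case $K<\mu$ follows, because an admissible law remains admissible when $\bar m$ is increased.

2) The lower bounds are Lemmas 4 and 7. Since $\epsilon/\sqrt{1+\epsilon}<1/\sqrt{10}$, Theorem 2 gives the upper bound with $c_2=3\cdot22^2$. The last statement is Lemma 3. ∎

**Remark 2.** Theorem 2 allows unbounded factors, unlimited memory in the rule that selects them, and dependence on $\mathcal Y$. It also gives $\rho^*=O(1/(T\ln^2n))$ as $n\to\infty$ for every fixed ratio $K/\mu$. It does not apply to directional forgetting, or to estimators that store samples and reweight them individually later.

**Remark 3.** The regressor of Theorem 2 is the filter output of the bounded signal $\Phi=\Phi_f+\kappa\dot\Phi_f$. It therefore arises from the plant $\dot x=-x+u^\top\Theta$ with $u=\Phi^\top$. Its amplitude and bandwidth depend on $n$, and the number of pulses per window grows exponentially with $n$.

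## V. Robustness Analysis

It is stated in [1, Theorem 5] that, with the factors (6), the error converges to a compact set for bounded disturbances. The proof takes $\Lambda$ to be bounded. Under FE this can fail, because the total forgetting can be finite.

**Theorem 4.**

1. Let $n=q=1$, $\Phi=1/(1+t)$ and $\Delta\equiv\Delta_0>0$, with zero initial filter states. For every tuning of (6), $|\tilde\Theta(t)|\to\infty$.
2. With the cyclic law of Section III-B, for every regressor,
$$\|\Lambda(t)\|\le\bar\Lambda:=\sqrt{\bar m(1+16T/\alpha)/k_0}\ \sup_s\|\Delta_f(s)\|.$$
Under FE, $\limsup\|\tilde\Theta\|\le\bar\gamma\bar\Lambda/\beta_F$. Under BE, $\limsup\|\tilde\Theta\|\le\bar\gamma\bar\Lambda$.

*Proof.* 1) The filtered signals satisfy

$$\int_0^\infty\Phi_f^2\le1,\qquad\Phi_f\ge\frac{1-e^{-t/\kappa}}{1+t},\qquad\Delta_f=\Delta_0(1-e^{-t/\kappa}).$$

In particular, FE holds. The derivation of (7) applies to any regressor and gives $\int_0^\infty l\le\ln(\bar\gamma/k_0)+\bar\gamma\ell_0$. Also $\dot\ell\ge-\ell_0\ell\Phi_f^2/\bar m$, so $\ell\ge\ell_0e^{-\ell_0/\bar m}$. Since $\int_0^\infty\Phi_f\Delta_f=\infty$, it follows that $\Lambda\to\infty$. By (3), $y=-\tilde\Theta$ satisfies

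$$\dot y\ge-\max\{y,0\}+\Lambda/(\bar m+k_0^{-1}).$$

Hence $y\to\infty$.

2) By Lemma 5, each acquisition phase has $\int\ell_1\le8\tau T/(\alpha k_0)$. Consecutive acquisition phases are separated by at least one forgetting phase, which discounts by $(1+\tau)^{-1}$. Summing the geometric series and including the last term of (8) gives

$$z(t)\int_0^t\frac\ell z\le\frac{1+16T/\alpha}{k_0}.$$

For a unit vector $y$, the Cauchy–Schwarz inequality gives

$$|y^\top\Lambda|^2\le(y^\top\mathcal My)\ z(t)\int_0^t\frac\ell z\|\Delta_f\|^2\le\bar\Lambda^2.$$

Under FE, (3) and Lemma 3 give $\frac d{dt}\|\tilde\Theta\|\le-\beta_F\|\tilde\Theta\|+\bar\gamma\bar\Lambda$ for almost all $t\ge t_F$. Under BE, $\Gamma\mathcal M\to I$, so $\beta_F$ may eventually be replaced by any number below one. ∎

## VI. Numerical Example

Take the tuning used in [1]: $l_0=\ell_0=1$, $\bar\gamma=\bar m=10^3$ and $k_0=10^2$. Let $n=2$. In each period of length one, apply a pulse along $e_1$ with energy $10^3$, followed by a pulse along $e_2$ with energy $2.5\cdot10^{-4}$. This regressor belongs to $\mathcal B(2.5\cdot10^{-4},1,1)$. The figures below are computed from the proved bounds.

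With the factors (6), the proof of Theorem 1 gives $z(t)>0.006$ for all $t$. By Lemma 1, any transient disturbance that leaves $\Lambda\ne0$ prevents convergence permanently, although the regressor is PE.

With the same bounds and the same $k_0$, the barrier law with $\epsilon=1$ forgets at a rate of at least $3/800$. The error then converges to zero exponentially after every transient disturbance.

## VII. Conclusion

This paper has studied how fast the NBE can forget when causal scalar factors keep both its gain and its information matrix bounded. Under balanced excitation and for $n\ge8$, the threshold for a positive guaranteed rate is exactly $\bar m\bar\gamma=\mu$. For a relative margin $\epsilon\le1/3$, the best rate has order $\epsilon^2/(T\ln^2n)$ when $\mu$ is fixed, and order $\epsilon^2/T$, uniformly in $\mu$, when $n$ is fixed. The constants of the cyclic law are far from optimized, and its role is to show that the limitation is sharp in order. The exact order when $\mu$ and $n$ grow together, and for large margins, remains open.
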